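# A SHORT PROOF OF THE CONSISTENCY OF RIDGE FUNCTION FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A ridge function field is a neural network with one hidden layer whose weights depend on an additional variable. Frouin and Pelletier proved that truncated least-squares estimates of this form are strongly consistent for every bounded distribution. We give a short, self-contained proof of their theorem. It rests on one partition of the parameter space by hyperplanes, and needs neither Vapnik-Chervonenkis dimensions nor packing numbers. It also weakens the hypotheses: the square of the truncation level replaces its fourth power, and one of the two growth conditions is dropped.

*Index Terms* — Ridge function field, varying coefficients, least squares, strong consistency, hyperplane arrangement.

*AMS Classification:* 62G08, 62G20.

## 1 Introduction

In ocean color remote sensing, a quantity $Y$, such as a pigment concentration, has to be recovered from a spectrum $X$ recorded by a satellite. The link between the two changes with the illumination and viewing angles $T$, which are known. This suggests regressing $Y$ on $X$ with parameters that are functions of $T$, in the manner of the varying-coefficient models of Hastie and Tibshirani (1993). Pelletier and Frouin (2006) did so with a neural network, obtaining the *ridge function fields*

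$$(x,t)\mapsto c_0(t)+\sum_{j=1}^{K}c_j(t)\,\sigma\big(\langle a_j(t),x\rangle+b_j(t)\big), \tag{1.1}$$

in which every weight is expanded on finitely many basis functions.

Frouin and Pelletier (2009) established the strong consistency of these models when fitted by least squares. Their proof, the only one we know of, adapts the treatment of ordinary networks in Lugosi and Zeger (1995) and Györfi, Kohler, Krzyżak, and Walk (2002, Chapter 16). It bounds the Vapnik-Chervonenkis dimension of a linear space, carries the bound through $\sigma$, and converts it into a packing bound, by a theorem that itself requires Sauer's lemma and a random extraction argument. The covers are then assembled by product and sum rules and inserted in an inequality of Pollard (1984). The approximation error is handled by a density theorem of Pelletier (2004).

We use none of these results. At a fixed point $(x,t)$, the value of (1.1) is determined by the $2K+1$ numbers $c_j(t)$ and $\langle a_j(t),x\rangle+b_j(t)$, and all of them are *linear* in the parameters. Locating these numbers on a grid, at every sample point, cuts the parameter space by hyperplanes. On each cell, the values of the whole field on the sample are nearly constant. A short induction counts the cells, and one exponential moment then controls the estimation error. The approximation error only requires density in $L_2$, which we prove directly.

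The individual devices are not new. Cell counts for hyperplane arrangements are classical (see Buck, 1943, and Cover, 1965, for their use in learning), as is covering by quantization (see Anthony and Bartlett, 1999, Chapter 12). The closest argument we know is that of Siegel and Xu (2021, Lemma 12), who cover the set of single sigmoidal units by cutting their parameter space with hyperplanes. Here one arrangement treats all the units and their varying outer weights together. Symmetrization by a second sample goes back to Vapnik and Chervonenkis (1971). We apply it to a shifted empirical process (Wegkamp, 2003; Lecué and Mitchell, 2012), following Liang, Rakhlin, and Sridharan (2015) and Zhivotovskiy and Hanneke (2016, Lemmas 4 and 5). The resulting gain in the power of the truncation level is the usual benefit of relative deviation bounds (see Haussler, 1992). The density proof adapts the Fourier argument of Cybenko (1989) and Hornik (1991).

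Section 2 defines the estimates and states the theorem, which is proved in Section 3.

## 2 Ridge function fields

Let $Z_i=(X_i,T_i,Y_i)$, $i\ge1$, be independent copies of a random vector $(X,T,Y)$ in $\mathbb R^d\times\mathbb R^p\times\mathbb R$ such that, for some constants,

$$|X|\le C_X,\qquad |T|\le C_T,\qquad |Y|\le C_Y\qquad\text{a.s.} \tag{2.1}$$

Write $\mu$ for the law of $(X,T)$ and $m(x,t)=\mathbb E[Y\mid X=x,T=t]$. The risk and the empirical risk of a function $f$ are

$$R(f)=\mathbb E\big(f(X,T)-Y\big)^2,\qquad R_n(f)=\frac1n\sum_{i=1}^n\big(f(X_i,T_i)-Y_i\big)^2,$$

so that $R(f)-R(m)=\int(f-m)^2\,d\mu$.

Fix a nondecreasing function $\sigma:\mathbb R\to[0,1]$, not necessarily continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Fix also Borel functions $\Psi_1,\Psi_2,\ldots:\mathbb R^p\to[-1,1]$ whose linear span $\mathcal V$ approximates every continuous function uniformly on compact sets. Put

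$$\mathcal T(L)=\operatorname{span}(\Psi_1,\dots,\Psi_L),\qquad \mathcal T_\rho(L)=\Big\{\sum_{l=1}^L\alpha_l\Psi_l\ :\ \sum_{l=1}^L|\alpha_l|\le\rho\Big\}.$$

We consider two families of functions of the form (1.1), both with $K=K_n$ and $c_0,\dots,c_{K_n}\in\mathcal T_{\rho_n}(L_n^c)$:

- in $\mathcal F_n$, the inner weights vary, with $a_j\in\mathcal T(L_n^a)^d$ and $b_j\in\mathcal T(L_n^b)$;
- in $\tilde{\mathcal F}_n$, they are constants $a_j\in\mathbb R^d$ and $b_j\in\mathbb R$.

Let $m_n^\dagger$ and $\tilde m_n^\dagger$ minimize $R_n$ over $\mathcal F_n$ and $\tilde{\mathcal F}_n$, respectively. With $T_\beta v=\max\{-\beta,\min\{v,\beta\}\}$, the estimates are

$$m_n=T_{\beta_n}m_n^\dagger,\qquad \tilde m_n=T_{\beta_n}\tilde m_n^\dagger .$$

**Theorem 2.1** *Assume* (2.1)*, and let $K_n$, $L_n^c$, $\beta_n$ and $\rho_n$ tend to infinity.*

*(i) If $L_n^a\to\infty$, $L_n^b\to\infty$ and*

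$$\frac{K_n\beta_n^2(L_n^a+L_n^b+L_n^c)\log(\beta_n\rho_nK_n)}{n}\to0,$$

*then $\int(m_n-m)^2\,d\mu\to0$ almost surely.*

*(ii) If*

$$\frac{K_n\beta_n^2L_n^c\log(\beta_n\rho_nK_n)}{n}\to0,$$

*then $\int(\tilde m_n-m)^2\,d\mu\to0$ almost surely.*

Theorem 2.1 of Frouin and Pelletier (2009) has $\beta_n^4$ in place of $\beta_n^2$, and also assumes that $\beta_n^4/n^{1-\delta}\to0$ for some $\delta>0$. Since $\beta_n\to\infty$, both of its parts are contained in the statement above.

The proof applies to every choice of minimizers. If the infimum of $R_n$ is not attained, it applies equally to functions that come within $o(1)$ of it. The suprema below are suprema of jointly Borel functions over a closed set of parameters. They are therefore universally measurable, and expectations refer to completed measures.

## 3 Proofs

The two parts are proved together. Let $\mathcal G_n$ stand for $\mathcal F_n$ in case (i) and for $\tilde{\mathcal F}_n$ in case (ii), and write $m_n^\dagger$ and $m_n$ for the minimizer and the estimate in either case. The elements of $\mathcal G_n$ are the functions

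$$f=c_0+\sum_{j=1}^{K_n}c_j\,\sigma(u_j),\qquad c_j\in\mathcal T_{\rho_n}(L_n^c),\quad u_j\in\mathcal U_n .$$

In case (i), $\mathcal U_n$ is spanned by the functions $x_k\Psi_l(t)$, $k\le d$, $l\le L_n^a$, and $\Psi_l(t)$, $l\le L_n^b$. In case (ii), it is spanned by $x_1,\dots,x_d$ and $1$. The coefficients of all the $c_j$ and $u_j$ form a vector $\theta\in\mathbb R^{W_n}$, where

$$W_n=(K_n+1)L_n^c+K_n(dL_n^a+L_n^b)\quad\text{or}\quad W_n=(K_n+1)L_n^c+K_n(d+1),$$

respectively. With $r_n=\beta_n\rho_nK_n$, either set of hypotheses gives

$$r_n\to\infty\qquad\text{and}\qquad\frac{\beta_n^2W_n\log r_n}{n}\to0. \tag{3.1}$$

We take $n$ so large that $K_n,\rho_n,\beta_n\ge1$ and $\beta_n\ge C_Y$, and we often omit the index $n$ from $K,\rho,\beta,W,r$.

### 3.1 Technical Lemmas

Given finitely many affine functions, say that two points lie in the same *cell* if each function has the same sign ($-$, $0$ or $+$) at both. Cells are convex.

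**Lemma 3.1** *For every $s\in(0,1]$, any $M$ affine functions on a real affine space of dimension $W$ define at most $s^{-W}(1+2s)^M$ cells.*

**Proof.** We use induction on $M$, for all $W$ at once. For $M=0$ there is one cell. If the $M$th function is constant, it creates no new cell. Otherwise it vanishes on a hyperplane $H$. It can split a cell of the first $M-1$ functions only if that cell meets $H$, and then into at most three pieces. The cells meeting $H$ correspond one-to-one to the cells of the restrictions of these $M-1$ functions to $H$. The total is thus at most

$$s^{-W}(1+2s)^{M-1}+2s^{-(W-1)}(1+2s)^{M-1}=s^{-W}(1+2s)^M.\qquad\square$$

For $f\in\mathcal G_n$ and $z=(x,t,y)$, define the loss $\ell_f(z)=\big(T_\beta f(x,t)-y\big)^2$. It lies in $[0,4\beta^2]$ when $|y|\le\beta$.

**Lemma 3.2** *Given $2n$ points $z_i=(x_i,t_i,y_i)$ with $|y_i|\le\beta$, the family $\mathcal G_n$ is a union of at most*

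$$N=\exp\big(6W\log r+48n/r^3\big)$$

*classes, within each of which $|\ell_f(z_i)-\ell_{f'}(z_i)|\le12/r$ for all $i$.*

**Proof.** Let $h=r^{-2}$. Let the grid $\Gamma$ consist of the multiples of $h$ in $[-\rho,\rho]$ and of the points $\tau_k=\inf\{v:\sigma(v)\ge kh\}$, for integers $k$ with $0<kh<1$. It has at most $2\rho r^2+1+r^2\le4\rho r^2$ points.

If an interval $[v,v']$ misses $\Gamma$, then $\sigma(v')-\sigma(v)\le h$. Indeed, otherwise $\sigma(v)<kh<\sigma(v')$ for some $k$, which puts $\tau_k$ in $[v,v']$. If in addition $[v,v']\subseteq[-\rho,\rho]$, then $v'-v\le h$.

Now consider the following affine functions of $\theta\in\mathbb R^W$:

$$c_j(t_i)-\tau\quad\text{and}\quad u_j(x_i,t_i)-\tau,\qquad\text{for all } i,\ j \text{ and } \tau\in\Gamma .$$

Their number is $M\le2n(2K+1)\cdot4\rho r^2\le24nr^3$. By Lemma 3.1 with $s=r^{-6}$, they define at most $s^{-W}e^{2sM}\le N$ cells.

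Suppose that $f,f'\in\mathcal G_n$ have parameters in the same cell. At each $(x_i,t_i)$, their values of any $c_j$ or $u_j$ are either equal or the endpoints of a closed interval missing $\Gamma$. Since $|c_j|\le\rho$ and $0\le\sigma\le1$, it follows that

$$|f(x_i,t_i)-f'(x_i,t_i)|\le h+K(h+\rho h)\le3K\rho h .$$

The map $v\mapsto(T_\beta v-y_i)^2$ is $4\beta$-Lipschitz, so the losses differ by at most $12\beta K\rho h=12/r$. $\square$

**Lemma 3.3** *The union $\mathcal D$ of the families $\mathcal G_n$ is dense in $L_2(\mu)$, and each of its elements belongs to $\mathcal G_n$ for all large $n$.*

**Proof.** Let $\mathcal U=\bigcup_n\mathcal U_n$. All the sequences defining $\mathcal G_n$ tend to infinity, so any finite sum $c_0+\sum_jc_j\sigma(u_j)$ with $c_j\in\mathcal V$ and $u_j\in\mathcal U$ lies in $\mathcal G_n$ for all large $n$. Hence $\mathcal D$ is the vector space of these sums, and it suffices to show that any $g\in L_2(\mu)$ orthogonal to $\mathcal D$ is zero.

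Fix $a\in\mathbb R^d$ and $b\in\mathbb R$. For each $k\ge1$, choose $u^{(k)}\in\mathcal U$ within distance $1$ of the function $k^2(\langle a,x\rangle-b)-k$, uniformly on $\{|x|\le C_X,\ |t|\le C_T\}$. In case (ii), take that function itself. In case (i), multiply it by an element of $\mathcal V$ close enough to $1$. Then $\sigma(u^{(k)})\to\mathbf 1\{\langle a,x\rangle>b\}$ pointwise on this set, and dominated convergence gives

$$\int\mathbf 1\{\langle a,x\rangle>b\}\,c(t)\,g\,d\mu=0$$

for all $c\in\mathcal V$. By uniform approximation, this extends to all continuous $c$, and so to $c(t)=e^{\mathrm i\langle w,t\rangle}$ for $w\in\mathbb R^p$.

Since $b$ is arbitrary, the image of the finite complex measure $e^{\mathrm i\langle w,t\rangle}g\,d\mu$ under $(x,t)\mapsto\langle a,x\rangle$ is zero. Thus $\int e^{\mathrm i\langle a,x\rangle+\mathrm i\langle w,t\rangle}g\,d\mu=0$ for all $a$ and $w$. By uniqueness of Fourier transforms, $g=0$ in $L_2(\mu)$. $\square$

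### 3.2 Proof of Theorem 2.1

Fix $\gamma\in(0,1)$ and set

$$\Delta_n=\sup_{f\in\mathcal G_n}\big[(1-\gamma)R(T_\beta f)-(1+\gamma)R_n(T_\beta f)\big].$$

It is enough to prove that

$$\limsup_{n\to\infty}\Delta_n\le0\qquad\text{a.s.} \tag{3.2}$$

Indeed, let $f\in\mathcal D$. Since $|Y_i|\le\beta$, truncation cannot increase the empirical risk, so $R_n(m_n)\le R_n(m_n^\dagger)\le R_n(f)$ for large $n$. Hence $(1-\gamma)R(m_n)\le(1+\gamma)R_n(f)+\Delta_n$. By (3.2) and the strong law of large numbers,

$$\limsup_{n\to\infty}R(m_n)\le\frac{1+\gamma}{1-\gamma}\,R(f)\qquad\text{a.s.}$$

Let $\gamma\to0$ and $f\to m$ in $L_2(\mu)$ along sequences, as Lemma 3.3 allows. This gives $\limsup R(m_n)\le R(m)$ a.s., which is the assertion of the theorem.

To prove (3.2), let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put $\lambda=\gamma/(2\beta^2)$. For $f\in\mathcal G_n$, abbreviate $\ell_i=\ell_f(Z_i)$ and $\ell_i'=\ell_f(Z_i')$, and define

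$$S_\varepsilon(f)=\sum_{i=1}^n\big[\varepsilon_i(\ell_i'-\ell_i)-\gamma(\ell_i'+\ell_i)\big],\qquad\varepsilon\in\{-1,1\}^n .$$

For $\mathbf 1=(1,\dots,1)$ we have $n\Delta_n=\sup_f\mathbb E[S_{\mathbf 1}(f)\mid Z_1,\dots,Z_n]$. Exchanging $Z_i$ and $Z_i'$ preserves the joint law of the two samples and has the same effect on $S_\varepsilon$ as reversing $\varepsilon_i$. Jensen's inequality and this symmetry yield

$$\mathbb E\,e^{\lambda n\Delta_n}\le\mathbb E\sup_fe^{\lambda S_{\mathbf 1}(f)}=\mathbb E\Big[2^{-n}\sum_\varepsilon\sup_fe^{\lambda S_\varepsilon(f)}\Big]. \tag{3.3}$$

Now hold both samples fixed. As $\ell_i,\ell_i'\in[0,4\beta^2]$, we have

$$\tfrac12\lambda^2(\ell_i'-\ell_i)^2\le2\beta^2\lambda^2(\ell_i'+\ell_i)=\lambda\gamma(\ell_i'+\ell_i).$$

Since $\cosh v\le e^{v^2/2}$, each single $f$ therefore satisfies

$$2^{-n}\sum_\varepsilon e^{\lambda S_\varepsilon(f)}=\prod_{i=1}^n\cosh\big(\lambda(\ell_i'-\ell_i)\big)\,e^{-\lambda\gamma(\ell_i'+\ell_i)}\le1. \tag{3.4}$$

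Apply Lemma 3.2 to the $2n$ sample points and pick one representative in each class. Because $|\varepsilon_i-\gamma|+|\varepsilon_i+\gamma|=2$, replacing $f$ by its representative changes $S_\varepsilon(f)$ by at most $24n/r$. Bounding the maximum over the representatives by the sum, we obtain from (3.3) and (3.4)

$$\mathbb E\,e^{\lambda n\Delta_n}\le N\,e^{24\lambda n/r}.$$

By Markov's inequality, outside an event of probability at most $n^{-2}$,

$$\Delta_n\le\frac{24}{r}+\frac{\log N+2\log n}{\lambda n}\le\frac1\gamma\left(\frac{120}{r}+\frac{12\beta^2W\log r}{n}+\frac{4\beta^2\log n}{n}\right), \tag{3.5}$$

where the second inequality uses $\beta\le r$. By the Borel-Cantelli Lemma, (3.5) holds almost surely for all large $n$.

The first two terms in the parentheses tend to $0$ by (3.1). So does the third: distinguishing the cases $\beta\le n^{1/4}$ and $\beta>n^{1/4}$ gives

$$\frac{\beta^2\log n}{n}\le\max\left\{\frac{\log n}{\sqrt n},\ \frac{4\beta^2\log r}{n}\right\}\to0 .$$

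This proves (3.2), and with it both parts of Theorem 2.1. $\square$
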